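\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}

\title{The optimal growth of the penalty in the Bierens maximum statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bierens' maximum test searches over weights $\exp(Z'\gamma)$, where $Z$ is a bounded transformation of the instruments with fixed dimension $q$. We let $\gamma$ range over $\R^q$, discarding only weights carried by very few observations, and determine how fast a fixed penalty on $\gamma$ should grow. Suppose that the data are stationary and ergodic, and that the residuals are martingale differences with conditional variances bounded below and bounded conditional moments of order $2+\delta$. The bootstrap test with penalty $\lambda\{\log(1+\|\gamma\|_1)\}^{1/2}$ is then asymptotically exact if $\lambda^2>2(q+1)$. This constant is sharp for every nondegenerate transformation, although $\lambda^2>q$ suffices for i.i.d.\ data with conditionally symmetric residuals. We next show, in a binary regression model, that under the customary transformations no penalty and no index set gives a separation rate faster than $(\log n)^{-s}$ over a H\"older ball of order $s$. Once the squares of the instruments are appended, the test attains the minimax sup-norm rate under a regular design, without knowledge of the smoothness or of which instruments are relevant. Every fixed penalty of larger order, including the $\ell_1$ penalty, misses this rate.

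\medskip
\noindent\textbf{Keywords}: conditional moment restrictions, minimal penalty, multiplier bootstrap, self-normalized martingales, minimax testing.
\end{abstract}

\section{Introduction}

Euler equations, instrumental variable regressions and many other economic models restrict a parameter $\theta_0$ through
\begin{equation}\label{model}
\E[g(X_i,\theta_0)\mid W_i]=0\quad a.s.,
\end{equation}
where $g$ is a known scalar function and $W_i\in\R^p$ collects the instruments. Bierens (1990) turns \eqref{model} into a continuum of $t$-statistics, one for each weight $\exp(Z_i'\gamma)$, and looks at the largest. Here $Z_i=\Phi(W_i)\in\R^q$ is a bounded transformation, usually the componentwise arctangent. Chen, Lee, Seo and Song (2025; CLSS hereafter) subtract $\lambda\|\gamma\|_1$ before maximizing and invert the resulting bootstrap test. Their theory covers stationary ergodic data with martingale difference residuals and needs no mixing condition.

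CLSS leave three matters open. They want the index set to be so large that it does not bind, yet their theory takes it to be compact. They regard the $\ell_1$ norm as a provisional choice and ask which penalty is optimal. They also ask how much penalization helps when $\theta_0$ is an unknown function. The three are linked. Power against fine-scale departures from \eqref{model} has to come from large values of $\gamma$, and the growth of the penalty decides whether those values are used. We obtain the following results for fixed $p$ and $q$, with an index set that excludes only weights of very small effective sample size.

First, we find the smallest valid penalty. Under ergodicity, the martingale difference property and conditional moment bounds, the test with penalty $\lambda\{\log(1+\|\gamma\|_1)\}^{1/2}$ is asymptotically exact if
\[
\lambda^2>2(q+1).
\]
If $\lambda^2<2(q+1)$ and $\Phi$ is nondegenerate, there is a process satisfying the same assumptions for which the null rejection probability tends to one along a subsequence. This threshold cannot be read off the Gaussian limit. The limit is finite for every design as soon as $\lambda^2>q$, and that constant is also sharp. The gap between $q$ and $2(q+1)$ is produced by feedback from past residuals to future instruments.

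Second, penalization cannot give the usual statistic a polynomial rate in nonparametric problems. Let $q=p$ and let $\Phi$ be continuous and one-to-one. In a binary regression model with uniform instruments, we construct alternatives of H\"older smoothness $s$ at distance of order $(\log n)^{-s}$ from the null against which power is asymptotically no larger than size. This holds for every index set and every penalty, even if both depend on $n$ and on the observed instruments.

Third, appending the squares of the instruments removes this obstruction. Suppose that the conditional mean of the residual given the past has smoothness $s$ and depends on $k$ of the instruments, whose design is regular. The test with the above penalty then attains the minimax sup-norm rate $(\log n/n)^{s/(2s+k)}$. It uses neither $s$ nor the identity of these instruments, and it keeps power against $n^{-1/2}$-local alternatives. Every fixed penalty of larger order misses the rate. Validity and optimal power together therefore determine the order of the penalty.

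\paragraph{Closely related literature}
Lin and Song (2026) extend CLSS to quantile restrictions, again with a compact index set. Guerre and Lavergne (2002) show that a class of tests containing the integrated conditional moment test is suboptimal in the minimax sense. Our Theorem~\ref{thm:flat} is in their spirit. It also covers arbitrary penalties and unbounded index sets, on which the studentized weights have no uniform smoothness, and it gives the exact order for the identity transformation.

Rate-optimal tests are usually built from kernels or sieves; see Horowitz and Spokoiny (2001), Breunig and Chen (2024) and Ai, Chen and Wu (2026), who study $L^2$ separation with independent data. With squares appended, the exponential weights contain Gaussian kernels of all bandwidths, so our statistic becomes a multiscale statistic. The additive square-root-logarithmic correction for such statistics is due to D\"umbgen and Spokoiny (2001). For related tests see Armstrong and Chan (2016) and Chetverikov (2018), and see Khismatullina and Vogt (2020) for dependent errors with a fixed design. The sup-norm rate itself is classical (Ingster, 1993; Lepski and Tsybakov, 2000). What we add is a sharp calibration that holds for every ergodic predictable design, and a proof that the rate is lost if the transformation, the compact index set or the $\ell_1$ penalty is kept in its usual form.

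We use exponential supermartingales of the kind developed by de la Pe\~na, Klass and Lai (2004). Delattre and Ga\"iffas (2011) use self-normalization for adaptive estimation at a point without mixing. That feedback inflates self-normalized sums is familiar in linear regression; see Lai and Wei (1982) and Chen, Qian, Rakhlin and Zhivotovskiy (2026). Our counterexample builds on the optional stopping device discussed by Robbins (1952). The covering argument in Lemma~\ref{lem:gauss} uses the parametrization of Minty (1962) and parallels the approximation of convex bodies by Dudley (1974).

Section~\ref{sec:test} defines the test and Section~\ref{sec:valid} finds the minimal penalty. Section~\ref{sec:power} studies power and draws the conclusion for the choice of penalty. Section~\ref{sec:fun} treats confidence sets for unknown functions, and Section~\ref{sec:concl} concludes. Proofs are collected in Section~\ref{sec:proofs}.

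\section{Test Statistic}\label{sec:test}

The parameter space $\Theta$ may be infinite-dimensional, and $\theta_0$ need not be the only solution of \eqref{model}. Write $U_i:=g(X_i,\theta_0)$ and $Z_i:=\Phi(W_i)$, where $\Phi$ is a fixed measurable map into $[-1,1]^q$. Throughout, $(\F_i)$ is a filtration such that $X_i$ is $\F_i$-measurable and $W_i$ is $\F_{i-1}$-measurable.

\begin{assumption}\label{a1}
\begin{enumerate}[(i)]
\item The sequence $(U_i,W_i)$ is strictly stationary and ergodic.
\item For some $\sigma>0$, $K<\infty$ and $\delta\in(0,1]$, almost surely,
\[
\E[U_i\mid\F_{i-1}]=0,\qquad \E[U_i^2\mid\F_{i-1}]\ge\sigma^2,\qquad \E[|U_i|^{2+\delta}\mid\F_{i-1}]\le K .
\]
\end{enumerate}
\end{assumption}

This is the dependence structure of CLSS, with conditional moment bounds in place of unconditional ones. The distribution of $W_i$ is unrestricted.

Let $w_i(\gamma):=\exp(Z_i'\gamma)$ and $\ell(\gamma):=\log(1+\|\gamma\|_1)$. With sums over $i=1,\dots,n$ and $0/0:=0$, define
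\begin{align*}
Q_n(\theta,\gamma)&:=\frac{|\sum_i g(X_i,\theta)w_i(\gamma)|}{\{\sum_i g(X_i,\theta)^2w_i(\gamma)^2\}^{1/2}},\\
\Gamma_n&:=\Big\{\gamma\in\R^q:\ \sum_i w_i(\gamma)^2\ge \ell(\gamma)^2\max_i w_i(\gamma)^2\Big\}.
\end{align*}
The set $\Gamma_n$ asks only for an effective sample size of $\ell(\gamma)^2$. It contains the origin, and it contains any given bounded set for large $n$. The statistic for $H_0:\theta_0=\bar\theta$ is
\begin{equation}\label{stat}
T_n(\bar\theta):=\sup_{\gamma\in\Gamma_n}\big[Q_n(\bar\theta,\gamma)-\pen(\gamma)\big].
\end{equation}
The penalty is a continuous function $\pen:\R^q\to[0,\infty)$ that vanishes at the origin and does not depend on $n$. We measure its growth by
\[
\lambda_-:=\liminf_{\|\gamma\|_1\to\infty}\frac{\pen(\gamma)}{\sqrt{\ell(\gamma)}},\qquad
\lambda_+:=\limsup_{\|\gamma\|_1\to\infty}\frac{\pen(\gamma)}{\sqrt{\ell(\gamma)}}.
\]
The unpenalized statistic has $\lambda_\pm=0$, and a positive multiple of $\|\gamma\|_1$ has $\lambda_\pm=\infty$. For $\lambda_0,\lambda>0$, the penalty
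\begin{equation}\label{capped}
\pen(\gamma)=\min\big\{\lambda_0\|\gamma\|_1,\ \lambda\sqrt{\ell(\gamma)}\big\}
\end{equation}
agrees with that of CLSS near the origin and has $\lambda_\pm=\lambda$.

\subsection{Bootstrap Critical Values}

Let $\eta_i^*$ be i.i.d.\ $N(0,1)$ and independent of the data. Define $T_{n,*}(\theta)$ by \eqref{stat}, after multiplying the $i$th term in the numerator of $Q_n$ by $\eta_i^*$ and leaving the denominator unchanged. For $\alpha\in(0,1)$, let $c^*_\alpha(\theta)$ be the conditional $(1-\alpha)$-quantile of $T_{n,*}(\theta)$. The bootstrap test rejects if $T_n(\bar\theta)>c^*_\alpha(\bar\theta)$. We drop the argument $\theta$ when it equals $\theta_0$.

\section{Bootstrap Validity}\label{sec:valid}

For a finite nonzero measure $\mu$ on $[-1,1]^q$, let $a_\gamma$ be the function $z\mapsto e^{z'\gamma}$ scaled to have unit norm in $L^2(\mu)$. Call a random variable $\xi$ sub-Gaussian with factor $v$ if $\E e^{t\xi}\le e^{t^2v/2}$ for all real $t$. Our first bound does not depend on $\mu$.

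\begin{lem}\label{lem:gauss}
Let $\xi$ be a process on $\R^q$ with continuous paths. Suppose that $\xi(\gamma)$ and $\xi(\gamma_1)-\xi(\gamma_2)$ are sub-Gaussian with factors $1$ and $\|a_{\gamma_1}-a_{\gamma_2}\|^2_{L^2(\mu)}$. For each $\lambda>\sqrt q$ there is $C=C(q,\lambda)$ such that
\[
\Pr\Big\{\sup_{\gamma\in\R^q}\big[|\xi(\gamma)|-\lambda\sqrt{\ell(\gamma)}\big]>C+2t\Big\}\le Ce^{-t^2/2}\qquad\text{for all }t\ge0 .
\]
\end{lem}

Given the data, the lemma applies to the bootstrap process, with $\mu$ placing mass $g(X_i,\theta)^2$ at $Z_i$. So if $\lambda_-^2>q$, there is a constant $\bar c$, depending only on $q$, $\alpha$ and the penalty, with
\begin{equation}\label{cbar}
0\le c^*_\alpha(\theta)\le\bar c\qquad\text{for every $n$, every $\theta$ and every sample.}
\end{equation}
The lemma also applies to the continuous centered Gaussian process $\mathcal Q$ with covariance $\langle a_{\gamma_1},a_{\gamma_2}\rangle_{L^2(\mu)}$, where $\mu(A)=\E[U_i^21\{Z_i\in A\}]$. Put
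\[
T:=\sup_{\gamma\in\R^q}\big[|\mathcal Q(\gamma)|-\pen(\gamma)\big].
\]

The sample process needs a different argument, because one cannot condition on instruments that respond to past residuals. The next bound does not use stationarity.

\begin{lem}\label{lem:mart}
Let Assumption~\ref{a1}(ii) hold and let $\lambda>\sqrt{2(q+1)}$. There are $C,\epsilon>0$, depending only on $(q,\lambda,\sigma,K,\delta)$, such that for all $n$ and all $R\ge1$,
\[
\Pr\big\{Q_n(\gamma)>\lambda\sqrt{\ell(\gamma)}\ \text{ for some }\gamma\in\Gamma_n\text{ with }\|\gamma\|_1\ge R\big\}\le CR^{-\epsilon}.
\]
\end{lem}

Call $\Phi$ \emph{nondegenerate} if it is continuous on some open cube and maps no nonempty open subset of that cube into an affine hyperplane. Examples are the identity, the rescaled componentwise arctangent, and any list of distinct nonconstant monomials.

\begin{thm}\label{thm:valid}
\begin{enumerate}[(i)]
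\item Let Assumption~\ref{a1} hold and let $\lambda_-^2>2(q+1)$. Then $T$ is finite and has a continuous distribution, $T_n\Rightarrow T$, and almost surely the conditional law of $T_{n,*}$ converges weakly to that of $T$. Consequently $\Pr\{T_n>c^*_\alpha\}\to\alpha$.
\item Let $\Phi$ be nondegenerate. There is a process satisfying Assumption~\ref{a1}, with $U_i$ standard normal and independent of $\F_{i-1}$, such that for every penalty with $\lambda_+^2<2(q+1)$ and every $\alpha\in(0,1)$,
\[
\limsup_{n\to\infty}\Pr\{T_n>c^*_\alpha\}=1 .
\]
\end{enumerate}
\end{thm}

The constant has a simple origin. An exponential weight, with its scale factor, can take arbitrary positive values at $q+1$ affinely independent points. Instruments with feedback can stay at each of these points until the residuals collected there reach the boundary in the law of the iterated logarithm. A suitable $\gamma$ then adds up the $q+1$ deviations. The next theorem shows what happens without feedback.

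\begin{thm}\label{thm:iid}
\begin{enumerate}[(i)]
\item Let $(U_i,W_i)$ be i.i.d., with $U_i$ symmetric about zero given $W_i$ and $0<\E U_i^2<\infty$. If $\lambda_-^2>q$, the conclusions of Theorem~\ref{thm:valid}(i) hold, and they still hold if $\Gamma_n$ is replaced by $\R^q$.
\item Let $\Phi$ be the identity on $[0,1]^q$. There is a distribution of $W_i$ such that, with $U_i$ standard normal and independent of $W_i$, $T=\infty$ almost surely whenever $\lambda_+^2<q$.
\end{enumerate}
\end{thm}

\section{Power and Choice of Penalty}\label{sec:power}

\subsection{Consistency and Local Power}

Let $\lambda_-^2>q$. By \eqref{cbar}, for each fixed $\gamma$ and all large $n$, the test rejects whenever $Q_n(\bar\theta,\gamma)>\pen(\gamma)+\bar c$. It therefore keeps the familiar properties of a Bierens test. If the data are stationary and ergodic, $\Phi$ is one-to-one, $\E g(X_i,\bar\theta)^2<\infty$ and $\bar\theta$ violates \eqref{model}, then $\E[g(X_i,\bar\theta)w_i(\gamma)]\ne0$ for some $\gamma$ (Bierens, 1990, Lemma~1), and power tends to one. Under the local hypotheses $\theta_n=\theta_0+Bn^{-1/2}$ of CLSS, where $Q_n(\theta_n,\gamma)\Rightarrow|N(\kappa(\gamma,B),1)|$ with $\kappa$ linear in $B$, the limiting power is at least
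\[
\sup_{\gamma}\Pr\big\{|N(\kappa(\gamma,B),1)|>\pen(\gamma)+\bar c\big\}.
\]
This bound tends to one as $B$ is scaled up, unless $\kappa(\cdot,B)$ vanishes.

\subsection{What No Penalty Can Achieve}

Those statements concern one direction of departure at a time. To study uniform power, let $\Sigma_k(s,L)$, for $s>0$, be the H\"older ball of functions on $[0,1]^k$. Its members have derivatives up to order $r=\lceil s\rceil-1$ bounded by $L$, and those of order $r$ are H\"older with exponent $s-r$ and constant $L$.

Negative results need only one model, and we use the \emph{binary model}. The pairs $(Y_i,W_i)$ are i.i.d., $W_i$ is uniform on $[0,1]^p$, $Y_i\in\{-1,1\}$, and $\E[Y_i\mid W_i]=m(W_i)$. The residual is $g=Y_i-\theta(W_i)$ and the hypothesized value is $\bar\theta=0$. We write $\Pr_m$ for probabilities in this model.

A \emph{maximum test} rejects if and only if $Q_n(\bar\theta,\gamma)>t_n(\gamma)$ for some $\gamma\in\R^q$. The threshold function $t_n:\R^q\to[0,\infty]$ may depend on $n$, on $W_1,\dots,W_n$ and on independent random draws, subject to measurability of the rejection event. Setting $t_n=\infty$ off a set restricts the search to that set. In the binary model the variables $\eta_i^*Y_i$ are i.i.d.\ standard normal and independent of the data. The definition therefore covers our bootstrap test. It also covers the CLSS test without pre-estimated parameters for a fixed $\Phi$, including its max-min choice of the penalty level.

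\begin{thm}\label{thm:flat}
Consider the binary model and fix $s,L>0$.
\begin{enumerate}[(i)]
\item Suppose that $\Phi$ is continuous and that $\Phi([0,1]^p)$ meets the interior of its convex hull. There are $c>0$ and $m_n\in\Sigma_p(s,L)$, with $\|m_n\|_2\ge c(\log n)^{-sq/p}$ for large $n$, such that every sequence of maximum tests satisfies
\begin{equation}\label{blind}
\Pr\nolimits_{m_n}\{\text{reject}\}\le\Pr\nolimits_0\{\text{reject}\}+o(1).
\end{equation}
\item For any measurable $\Phi$, the same conclusion holds for the maximum tests whose search is restricted to a fixed bounded set.
\item Let $\Phi$ be the identity, $\lambda_-^2>q$ and $\pen(\gamma)=O(1+\|\gamma\|_1)$. For some $C$, the power of the bootstrap test tends to one uniformly over $m\in\Sigma_p(s,L)$ with $\|m\|_2\ge C(\log n)^{-s}$.
\end{enumerate}
\end{thm}

By Brouwer's invariance of domain, part (i) applies to every continuous one-to-one $\Phi$ with $q=p$. Part (iii) shows that the order $(\log n)^{-s}$ is exact for the identity. The theorem also bears on finite-dimensional parameters. In the model $\E[Y_i-\theta_0m_n(W_i)\mid W_i]=0$ with $q=p$, the information about the scalar $\theta_0$ is of order $n/(\log n)^{2s}$. Yet at $\theta_0=1$, no maximum test of $\theta_0=0$ has asymptotic power above its size.

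\subsection{Optimal Power with Squared Instruments}

The hypothesis of Theorem~\ref{thm:flat}(i) fails when the image of $\Phi$ lies on a convex surface. For $W_i\in[0,1]^p$ this is the case for
\begin{equation}\label{squares}
\Phi(w)=(w_1,\dots,w_p,w_1^2,\dots,w_p^2),\qquad q=2p.
\end{equation}
For given $s$ and $k$, let
\[
\rho_n:=(\log n/n)^{s/(2s+k)},\qquad b_n:=1/\lceil\rho_n^{-1/s}\rceil .
\]

\begin{assumption}\label{a2}
$V_i=v(W_i)\in[0,1]^k$ for a fixed map $v$, and the following hold.
\begin{enumerate}[(i)]
\item The coordinates of $v$, and its squared Euclidean norm $|v|^2$, are affine functions of $\Phi$.
\item For some $0<f_0\le f_1<\infty$, with probability tending to one, each cell of the partition of $[0,1]^k$ into cubes of side $b_n$ contains between $f_0nb_n^k$ and $f_1nb_n^k$ of the points $V_1,\dots,V_n$.
\end{enumerate}
\end{assumption}

The map $v$ is unknown to the researcher. Under \eqref{squares}, part (i) holds for every subvector of $W_i$. If the cross products are appended as well, it holds for every vector of affine indices. By the Chernoff bound, part (ii) holds for i.i.d.\ data when the density of $V_i$ is bounded above and away from zero.

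\begin{thm}\label{thm:rate}
Let Assumption~\ref{a2} hold, and let $\lambda_-^2>q$ and $\lambda_+<\infty$. Consider a sequence of distributions under which
\[
\E[g(X_i,\bar\theta)\mid\F_{i-1}]=m_n(V_i),\quad m_n\in\Sigma_k(s,L),\quad \E[|g(X_i,\bar\theta)|^{2+\delta}\mid\F_{i-1}]\le K .
\]
There is $C_0$, depending only on $(s,L,k,K,\delta,f_0,f_1,\lambda_+)$, such that the power of the bootstrap test tends to one if $\|m_n\|_\infty\ge C_0\rho_n$.
\end{thm}

The first part of the next theorem is the standard minimax bound, included for completeness. In both parts, a function in $\Sigma_k(s,L)$ is applied to the first $k\le p$ instruments.

\begin{thm}\label{thm:lower}
Consider the binary model.
\begin{enumerate}[(i)]
\item There is $c>0$ such that any sequence of tests, of any kind, satisfies \eqref{blind} for some $m_n\in\Sigma_k(s,L)$ with $\|m_n\|_\infty\ge c\rho_n$ for large $n$.
\item Let $\Phi$ be Lipschitz and $\lambda_-=\infty$. For every $C_0$, the bootstrap test satisfies \eqref{blind} for some $m_n\in\Sigma_k(s,L)$ with $\|m_n\|_\infty\ge C_0\rho_n$ for large $n$.
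\end{enumerate}
\end{thm}

\subsection{Choice of Penalty}

Theorems~\ref{thm:valid}, \ref{thm:rate} and \ref{thm:lower} combine as follows.

\begin{cor}\label{cor}
Let $\Phi$ be given by \eqref{squares} and let $\lambda_-=\lambda_+=\lambda$.
\begin{enumerate}[(i)]
\item If $\lambda^2<4p+2$, the bootstrap test is invalid for some process satisfying Assumption~\ref{a1}.
\item If $4p+2<\lambda^2<\infty$, it is asymptotically exact for every such process. Under the conditions of Theorem~\ref{thm:rate}, it also attains the minimax sup-norm rate for every $s>0$ and every nonempty set of relevant instruments.
\item If $\lambda=\infty$, it is asymptotically exact but misses that rate for every $s$ and $k$.
\end{enumerate}
\end{cor}

The corollary restricts only the tail of the penalty. Its shape on bounded sets, such as $\lambda_0$ in \eqref{capped}, can still be chosen with local power in mind.

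\section{Inference for Unknown Functions}\label{sec:fun}

Under the conditions of Theorem~\ref{thm:valid}(i), the set
\[
\mathcal C_n:=\{\theta\in\Theta:T_n(\theta)\le c^*_\alpha(\theta)\}
\]
covers $\theta_0$ with probability tending to $1-\alpha$, whatever $\Theta$ is and whether or not $\theta_0$ is identified. To bound its size, let $\mathcal N(\epsilon)$ be the $\epsilon$-covering number of $\Theta$ under $d(\theta_1,\theta_2):=\sup_x|g(x,\theta_1)-g(x,\theta_2)|$.

\begin{thm}\label{thm:set}
Let Assumptions~\ref{a1} and \ref{a2} hold with $s>k/2$, and let $\E[U_i^4\mid\F_{i-1}]$ be bounded. Let $\lambda_-^2>2(q+1)$ and $\lambda_+<\infty$. Suppose that $d$ is bounded, that $\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon<\infty$, and that for each $\theta\in\Theta$,
\[
\E[g(X_i,\theta)\mid\F_{i-1}]=m_\theta(V_i)\quad\text{with } m_\theta\in\Sigma_k(s,L).
\]
Then, for some $C_0$, with probability tending to one, every $\theta\in\mathcal C_n$ satisfies $\|m_\theta\|_\infty\le C_0\rho_n$.
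\end{thm}

As an example, take nonparametric instrumental regression, with $g=Y_i-\theta(D_i)$, $D_i\in[0,1]^k$, $\Theta\subset\Sigma_k(r,L')$ and $r>k/2$. Suppose that $\E[f(D_i)\mid\F_{i-1}]=(\mathcal Tf)(V_i)$. Let the operator $\mathcal T$ be ill-posed of order $a\ge0$ in the sup-norm sense that
\[
\mathcal Tf\in\Sigma_k(r+a,L)\quad\text{and}\quad\|f\|_\infty\le C\|\mathcal Tf\|_\infty^{r/(r+a)}\qquad\text{for } f\in\theta_0-\Theta .
\]
Here $\log\mathcal N(\epsilon)=O(\epsilon^{-k/r})$. Under its remaining conditions, Theorem~\ref{thm:set} with $s=r+a$ gives
\[
\sup_{\theta\in\mathcal C_n}\|\theta-\theta_0\|_\infty=O_p\big((\log n/n)^{r/(2r+2a+k)}\big).
\]
This is the rate that Chen and Christensen (2018) show to be minimax for i.i.d.\ data under their own conditions on the operator. The class $\Theta$ is an input here, but the statistic involves no sieve dimension and uses neither $a$ nor $v$.

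\section{Conclusions}\label{sec:concl}

When the index set is unbounded and the instruments enter with their squares, the penalty should grow like $\{\log(1+\|\gamma\|_1)\}^{1/2}$. For ergodic martingale difference data, its coefficient is large enough above $\sqrt{2(q+1)}$ and too small below. The transformation of the instruments, which is immaterial for consistency as long as it is one-to-one, makes the difference between a logarithmic and a minimax separation rate.

Several questions remain. We have not settled the boundary case $\lambda^2=2(q+1)$. Exactness of the level is proved for each fixed process. The process in Theorem~\ref{thm:valid}(ii) has very long memory, and quantitative mixing conditions may allow a smaller constant. Our optimality results concern rates in the sup norm, and we do not claim the minimax $L^2$ rate. Finally, we have not treated growing $q$, plug-in estimation of nuisance parameters, or the cost of computing the supremum.

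\section{Proofs}\label{sec:proofs}

The positive constants $c$ and $C$ may change from line to line. For a word $\omega\in\{1,\dots,q\}^r$, write $|\omega|=r$ and $z^\omega=z_{\omega_1}\cdots z_{\omega_r}$; the empty word gives $1$. The exponential series shows that, for any finite signed measure $\nu$ with bounded support,
\begin{equation}\label{series}
\Big|\int e^{z'u}\,d\nu\Big|\le\sum_{r\ge0}\frac{\|u\|_1^r}{r!}\max_{|\omega|=r}\Big|\int z^\omega\,d\nu\Big| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The function $\Lambda(\gamma)=\log\int e^{2z'\gamma}d\mu$ is convex, and its gradient lies in $[-2,2]^q$. We have $\langle a_{\gamma_1},a_{\gamma_2}\rangle=e^{-G}$, where
\[
G=\frac{\Lambda(\gamma_1)+\Lambda(\gamma_2)}2-\Lambda\Big(\frac{\gamma_1+\gamma_2}2\Big)\le\frac14(\gamma_1-\gamma_2)'\{\nabla\Lambda(\gamma_1)-\nabla\Lambda(\gamma_2)\}.
\]
The inequality follows by bounding $\Lambda$ at the midpoint from below by its tangent planes at $\gamma_1$ and $\gamma_2$. For $R\ge1$ put $y(\gamma)=R^{-1/2}\gamma+R^{1/2}\nabla\Lambda(\gamma)$. Since $4u'v\le|u+v|^2$,
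\[
\|a_{\gamma_1}-a_{\gamma_2}\|^2\le2G\le\tfrac18|y(\gamma_1)-y(\gamma_2)|^2 .
\]
If $\|\gamma\|_1\le R$, then $y(\gamma)\in[-3\sqrt R,3\sqrt R]^q$. Hence $\{a_\gamma:\|\gamma\|_1\le R\}$ contains an $\epsilon$-net of size at most $(C\sqrt R/\epsilon)^q$ for each $\epsilon\le1$.

Fix $\epsilon\le1/2$ with $\lambda/(1+2\epsilon)>\sqrt q$. For an integer $j\ge0$, take $R=e^{j+1}$ and nets of radii $\epsilon2^{-r}$, $r\ge0$. Link each point of net $r\ge1$ to a nearest point of net $r-1$. For $x\ge0$, consider the event that $|\xi|\le x$ on net $0$ and that the increment along every link of level $r$ is at most $\epsilon2^{1-r}(x+2\sqrt{qr})$ in absolute value. It fails with probability at most
\[
\sum_{r\ge0}Ce^{qj/2}2^{qr}e^{-x^2/2-2qr}\le Ce^{(qj-x^2)/2}.
\]
On this event, chaining and path continuity give $|\xi(\gamma)|\le(1+2\epsilon)x+C$ for all $\|\gamma\|_1\le R$, almost surely. Apply this with $x=\lambda\sqrt j/(1+2\epsilon)+t$ to the shell $j\le\ell(\gamma)<j+1$, and sum the probabilities over $j$.
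\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Fix $\epsilon\in(0,1/4)$ with $e^{4\epsilon}\sqrt{2(q+1+\epsilon)}<\lambda$. It suffices to show that, for all large $j$, with probability at least $1-Ce^{-\epsilon j}$, we have $Q_n(\gamma)\le\lambda\sqrt j$ for all $\gamma\in\Gamma_n$ with $j\le\ell(\gamma)<j+1$. All $o(\cdot)$ terms below are deterministic and uniform in $n$.

\emph{Step 1: a grid of supermartingales.} Put $R=e^{j+1}$ and $y=(q+1+\epsilon)j$. Let $\gamma_0$ range over an $\epsilon$-net of $\{\|\gamma\|_1\le R\}$ in the $\ell_1$ norm, and let $b$ range over $\epsilon\mathbb Z\cap[-3R,3R]$. The net can be chosen so that there are at most $Ce^{(q+1)j}$ pairs $(\gamma_0,b)$. For each pair define the predictable weights $a_i=n^{-1/2}\exp(Z_i'\gamma_0+b)$ and
\[
A=\sum_ia_i^2,\qquad V=\sum_ia_i^2U_i^2,\qquad H=\sum_ia_i^{2+\delta},\qquad S_\omega=\sum_ia_iU_iZ_i^\omega .
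\]
We have $e^{x-x^2/2}\le1+x+C|x|^{2+\delta}$ for all real $x$, and $e^{-x}\le1-x+x^{1+\delta/2}$ for $x\ge0$. Apply the first inequality to $x=\pm a_iU_iZ_i^\omega$ and the second to $x=a_i^2U_i^2$. Iterated conditioning and $|Z_i^\omega|\le1$ give
\[
\E\exp(\pm S_\omega-V/2-CKH)\le1,\qquad \E\exp(\sigma^2A-V-KH)\le1 .
\]
There are $q^r$ words of length $r$. By Markov's inequality and a union bound, with probability at least $1-Ce^{-\epsilon j}$, we have $n^{-1}\sum_iU_i^2\le e^R$ and, for all pairs and all words,
\begin{align}
|S_\omega|&\le V/2+CKH+y+|\omega|\log(2q),\label{up}\\
V&\ge\sigma^2A-KH-y.\label{low}
\end{align}
We work on this event.

\emph{Step 2: choice of scale.} Take $\gamma\in\Gamma_n$ in the shell and $\gamma_0$ in the net with $\|\gamma-\gamma_0\|_1\le\epsilon$. The definition of $\Gamma_n$ gives $\max_ia_i^2\le e^{4\epsilon}A/j^2$ for every $b$. Therefore $H\le CA^{1+\delta/2}j^{-\delta}$, which is $o(j)$ when $A=O(j)$.

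At the smallest grid value of $b$, both $A$ and $V$ are less than one. At the largest, $A\ge e^{3R}$. Each step in $b$ multiplies $A$ and $V$ by $e^{2\epsilon}$. At the first $b$ with $A\ge4y/\sigma^2$ we thus have $A=O(j)$, and \eqref{low} gives $V\ge3y-o(j)\ge2y$. Now select the first $b$ with $V\ge2y$. It is no larger than the value just considered, so
\[
2y\le V\le2ye^{2\epsilon},\qquad H=o(j).
\]

\emph{Step 3: conclusion.} The weights $w_i(\gamma)$ are proportional to $a_ie^{Z_i'(\gamma-\gamma_0)}$. With this scaling, \eqref{series} and \eqref{up} bound the numerator of $Q_n(\gamma)$ by $e^\epsilon\{ye^{2\epsilon}+y+o(j)\}$. The denominator is at least $e^{-\epsilon}\sqrt{2y}$. Hence $Q_n(\gamma)\le e^{4\epsilon}\sqrt{2y}+o(\sqrt j)\le\lambda\sqrt j$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}(i)]
A superscript $R$ restricts a supremum to the ball $\{\|\gamma\|_1\le R\}$, which lies in $\Gamma_n$ for large $n$. By \eqref{series} and the orthogonality of martingale differences, for each coordinate $l$,
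\[
\E\sup_{\|\gamma\|_1\le R}\Big|n^{-1/2}\sum_iU_iZ_{il}w_i(\gamma)\Big|\le(\E U_i^2)^{1/2}e^{qR}.
\]
This bounds the gradient of $n^{-1/2}\sum_iU_iw_i(\gamma)$, so that process is tight in the space of continuous functions on the ball. Its finite-dimensional distributions converge by the central limit theorem for stationary ergodic martingale differences. By the ergodic theorem and equicontinuity, $n^{-1}\sum_iU_i^2w_i(\gamma_1)w_i(\gamma_2)$ converges almost surely, uniformly on compact sets. Hence $T_n^R\Rightarrow T^R$. The bootstrap numerator is Gaussian with this sample covariance and obeys the same gradient bound with $n^{-1}\sum_iU_i^2$ in place of $\E U_i^2$. So $T^R_{n,*}\Rightarrow T^R$ conditionally, almost surely.

Choose $\lambda$ strictly between $\sqrt{2(q+1)}$ and $\lambda_-$. For large $R$, $\pen\ge\lambda\sqrt\ell$ outside the ball. Since the criterion is nonnegative at $\gamma=0$, Lemma~\ref{lem:mart} gives $\sup_n\Pr\{T_n\ne T_n^R\}\to0$ as $R\to\infty$. Lemma~\ref{lem:gauss}, used with a coefficient strictly between $\sqrt q$ and $\lambda$, gives the same for $T$ and, uniformly over samples, for $T_{n,*}$. Thus $T$ is finite and both convergence statements follow.

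Write $\mathcal Q(\gamma)=\beta(\gamma)\mathcal Q(0)+\mathcal Q^\perp(\gamma)$, where $\mathcal Q^\perp$ is independent of $\mathcal Q(0)$ and $\beta(\gamma)=\langle a_\gamma,a_0\rangle$ is bounded away from zero on the ball. Given $\mathcal Q^\perp$, each of the two variables $\sup_{\|\gamma\|_1\le R}[\pm\mathcal Q(\gamma)-\pen(\gamma)]$ is strictly monotone in $\mathcal Q(0)$ and so has no atom. Hence their maximum $T^R$ has no atom, and neither has $T$, because $\Pr\{T\ne T^R\}\to0$. By P\'olya's theorem the distribution functions of $T_n$ and $T_{n,*}$ converge uniformly to that of $T$. The claim about the level follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}(ii)]
In this proof $k=1,2,\dots$ indexes the levels of a construction.

\emph{Step 1: support points.} The first coordinate of $\Phi$ is continuous and nonconstant on the cube, so its range contains an interval. Take a sequence of disjoint open subintervals, each to the right of the previous one. Their preimages are nonempty open sets. By nondegeneracy we can pick, in the image of $\Phi$, a base point $z_*$ and affinely independent points $z_{k,0},\dots,z_{k,q}$ for each $k$, such that the first coordinates at level $k$ exceed those of all \emph{lower points}. By lower points we mean $z_*$ and the points of levels below $k$. Fix a preimage of each point, so that it suffices to define $Z_i$.

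Let $D_k$ be such that an affine function bounded by $1$ at the points of level $k$ is bounded by $D_k$ on $[-1,1]^q$. A sufficiently steep decreasing affine function $h_k$ of the first coordinate satisfies
\[
h_k(z_{k,r})\ge1\ \text{ for all } r,\qquad h_k(z)\ge H_k+2D_k+3\ \text{ at all lower points,}
\]
where $H_k=\max_rh_k(z_{k,r})$. Put $C_k=\sup_{[-1,1]^q}|h_k|+2D_k$.

\emph{Step 2: runs and episodes.} Let $U_i$, $i\in\mathbb Z$, be i.i.d.\ standard normal. For an integer $J=J_k$ to be chosen, put $x_k=(1-1/k)\sqrt{2\log J}$. A \emph{run} at $z_{k,r}$ prescribes $Z_i=z_{k,r}$ at consecutive dates. It inspects its residuals after $N=2^j$ dates, for the $J$ integers $j$ following $\lceil Jh_k(z_{k,r})\rceil$. It stops and \emph{succeeds} at the first inspection at which
\begin{equation}\label{success}
\sum U_i\ge x_k\sqrt N\quad\text{and}\quad\sum U_i^2\le(1+1/k)N .
\end{equation}
Otherwise it stops at the last inspection and fails.

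The normalized sums at dyadic times form a stationary Gaussian sequence with correlations $2^{-|j-j'|/2}$. The maximum of $J$ consecutive terms, divided by $\sqrt{2\log J}$, tends to one in probability (Berman, 1964). All inspections have $N\ge2^J$, so the strong law takes care of the second condition in \eqref{success}. For fixed $k$, the failure probability therefore tends to zero as $J\to\infty$.

An \emph{episode} of level $k$ consists of successive runs at $z_{k,0},\dots,z_{k,q}$, padded with $z_*$ to the length $d_k=(q+1)2^{\lceil JH_k\rceil+J}$. Put $n_k=2^Jd_k$. Choose $J_k$ recursively, so large that each run fails with probability at most $k^{-2}$ and
\[
\log J_k\ge k^2,\qquad \log(1+C_kJ_k)\le(1+1/k)\log J_k,\qquad d_k\ge n_{k-1}\quad(k\ge2).
\]

\emph{Step 3: the process.} Draw i.i.d.\ labels, independent of $(U_i)$, that equal $k\ge1$ with probability $k/n_k$ and equal $0$ otherwise. A label $k\ge1$ at date $i$ starts an episode of level $k$ at that date. Each episode computes its prescriptions from the residuals, whether or not they are followed. Since $\sum_kkd_k/n_k=\sum_kk2^{-J_k}<\infty$, finitely many episodes cover a given date. Let $Z_i$ be the prescription of the covering episode of highest level, with ties going to the earliest. Let $Z_i=z_*$ if there is none.

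Then $Z_i$ is a fixed function of the labels up to date $i$ and the residuals before date $i$. Let these variables generate $\F_{i-1}$. As a factor of an i.i.d.\ sequence, $(U_i,Z_i)$ is stationary and ergodic, so Assumption~\ref{a1} holds.

Take $n=n_k$. With probability tending to one as $k\to\infty$, the following events occur.
\begin{enumerate}[(a)]
\item Between $1$ and $2k$ episodes of level $k$ start in the sample. Their number is binomial with mean $k$.
\item The episodes of level $k$ that meet the sample are disjoint and lie inside it. The failure probability is $O(k^2d_k/n_k)$.
\item No episode of higher level meets the sample. The failure probability is at most $\sum_{l>k}l(n_k+d_l)/n_l\le\sum_{l>k}2l2^{-J_l}$.
\item All runs of the episodes in (a) succeed. Runs begin at stopping times, so given labels satisfying (a), the failure probability is at most $2(q+1)/k$.
\end{enumerate}

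\emph{Step 4: the statistic.} On these events, let $N_r$ be the number of sample dates with $Z_i=z_{k,r}$. Adding over episodes and using the subadditivity of the square root, we see that the residuals at these dates satisfy \eqref{success} with $N=N_r$. Moreover $0\le\log_2N_r-Jh_k(z_{k,r})\le2J$.

Let $f$ be the affine function with $f(z_{k,r})=\log_2N_r$ for all $r$. Then $|f-Jh_k|\le2D_kJ$ on $[-1,1]^q$. The weight $2^{-f(z)/2}$ is proportional to $e^{z'\gamma}$ for some $\gamma$ with $\|\gamma\|_1\le C_kJ$. It equals $N_r^{-1/2}$ at $z_{k,r}$, and at every lower point its square is at most
\[
2^{-J(H_k+3)}\le C2^{-J}/n .
\]
The squared weights sum to at least one and none exceeds $2^{-J}$, so $\gamma\in\Gamma_n$ for large $k$.

There are at most $k(q+1)$ lower points $z$, and $\E|\sum_iU_i1\{Z_i=z\}|\le\sqrt n$ for each. The lower points therefore contribute $o_p(1)$ to the numerator of $Q_n(\gamma)$ and to its squared denominator. By \eqref{success},
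\[
Q_n(\gamma)\ge\frac{(q+1)x_k-o_p(1)}{\{(q+1)(1+1/k)+o_p(1)\}^{1/2}}=\{1-o_p(1)\}\sqrt{2(q+1)\log J}.
\]
Take $\lambda$ strictly between $\lambda_+$ and $\sqrt{2(q+1)}$. Then $\pen(\gamma)\le\lambda\sqrt{(1+1/k)\log J}+C$. So $T_n\ge c\sqrt{\log J}\ge ck$ with probability tending to one.

On the same events the sample values of $Z_i$ lie in a set of $k(q+1)+1$ points. By the Cauchy--Schwarz inequality, $T_{n,*}$ is bounded by the norm of a standard normal vector of that dimension. Hence $c^*_\alpha\le C\sqrt k$, and the rejection probability tends to one along $n_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
(i) Given $(|U_i|,W_i)_{i\le n}$, the signs of the nonzero residuals are independent and symmetric. Lemma~\ref{lem:gauss} therefore applies to the signed version of $Q_n$, with $\mu$ placing mass $U_i^2$ at $Z_i$. Use it in place of Lemma~\ref{lem:mart} in the proof of Theorem~\ref{thm:valid}(i). The only moment condition needed in the rest of that proof is $0<\E U_i^2<\infty$.

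(ii) Put $J_k=2^{2^k}$, $\epsilon_k=2^{-k}/20$ and $z_k=(1-2^{-k})(1,\dots,1)'$. Select level $k\ge1$ with probability $\pi_k$ proportional to $e^{-J_k}$. Then set $Z=z_k+\epsilon_kB/J_k$, where $B$ has independent $\mathrm{Binomial}(J_k,1/2)$ coordinates.

Write $J=J_k$ and consider $\gamma=Jt/\epsilon_k$ with $t\in[1,2]^q$. Each coordinate of $Z-z_k$ is at most $-18\epsilon_k$ on lower levels and at most $20\epsilon_k$ on higher levels. The integral of $e^{2(z-z_k)'\gamma}$ is thus at least $\pi_k$ on level $k$, and at most $e^{-36J}+Ce^{80qJ-J^2}=o(\pi_k)$ elsewhere. So $a_\gamma$ has norm $o(1)$ off level $k$, uniformly in $t$. The binomial moment generating function and the strong convexity of $u\mapsto\log(1+e^u)$ on $[2,4]$ now give
\[
\langle a_{\gamma_1},a_{\gamma_2}\rangle\le\exp(-cJ|t_1-t_2|^2)+o(1).
\]
A grid of spacing $J^{-1/2}\log J$ in $t$ has $J^{q/2+o(1)}$ points, and the correlations between distinct points tend to zero uniformly. By Slepian's comparison with equicorrelated variables, the maximum of $\mathcal Q$ over the grid is at least $\{1-o_p(1)\}\sqrt{q\log J}$. On the grid $\ell(\gamma)=\{1+o(1)\}\log J$. Letting $k\to\infty$ shows that $T$ exceeds every constant with probability one.
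\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
\emph{Step 1: a comparison principle.} Let $u_i$ be i.i.d.\ uniform on $[-1,1]$ and independent of the instruments and of the draws used by the test. Put $Y_i^m=\operatorname{sign}\{m(W_i)-u_i\}$. This realizes all the binary models on one probability space, monotonically in $m$. Let $\zeta_i=Y_i^{m_n}-Y_i^0$, so that
\[
\E[\zeta_i\mid W_i]=m_n(W_i),\qquad \E\zeta_i^2=2\E|\zeta_i|=2\E|m_n(W_i)| .
\]
Fix $z_0$ and rescale the weights to $\tilde w_i(\gamma)=e^{(Z_i-z_0)'\gamma}$. Suppose that a set $\Gamma\subset\R^q$ and a function $\chi>0$ on $\Gamma$ satisfy two conditions.
\begin{enumerate}[(A)]
\item There are finitely many subsets of $[0,1]^p$ of positive volume such that, for each $\gamma\in\Gamma$, the weight is at least $\chi(\gamma)$ throughout one of them.
\item $\sup_{\gamma\in\Gamma}|\sum_i\zeta_i\tilde w_i(\gamma)|/\chi(\gamma)=o_p(\sqrt n)$.
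\end{enumerate}
We claim that \eqref{blind} then holds for all maximum tests whose search is restricted to $\Gamma$.

Fix $\tau\in(0,1]$ and let $Y^\pm$ correspond to the constant functions $m=\pm\tau/\sqrt n$. The variable $Y_i^+-Y_i^0$ equals $2$ with probability $\tau/(2\sqrt n)$ and equals $0$ otherwise, independently of $W_i$. By (A), with probability tending to one,
\[
\sum_i(Y_i^+-Y_i^0)\tilde w_i(\gamma)\ge c\tau\sqrt n\,\chi(\gamma)\qquad\text{for all }\gamma\in\Gamma .
\]
The same holds for $Y_i^0-Y_i^-$. By (B), with probability tending to one,
\begin{equation}\label{sandwich}
\sum_iY_i^-\tilde w_i(\gamma)\le\sum_iY_i^{m_n}\tilde w_i(\gamma)\le\sum_iY_i^+\tilde w_i(\gamma)\qquad\text{for all }\gamma\in\Gamma .
\end{equation}

Since $Y_i^2=1$, the rejection event is $E_+(Y)\cup E_-(Y)$, where
\[
E_\pm(Y)=\Big\{\pm\sum_iY_i\tilde w_i(\gamma)>t_n(\gamma)\Big(\sum_i\tilde w_i(\gamma)^2\Big)^{1/2}\text{ for some }\gamma\in\Gamma\Big\}.
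\]
On \eqref{sandwich}, $E_\pm(Y^{m_n})$ implies $E_\pm(Y^\pm)$. Also $E_\pm(Y^0)\subset E_\pm(Y^\pm)$, and the probabilities of these nested events differ by at most the total variation distance between the two samples. That distance is at most $\frac12\{(1+\tau^2/n)^n-1\}^{1/2}\le\tau$. So power exceeds size by at most $2\tau+o(1)$. As $\tau$ is arbitrary, the claim follows.

\emph{Step 2: geometry.} In case (i), let $z_0$ be a point of the image that is interior to its convex hull. It is then interior to the convex hull of finitely many points $z_l$ of the image. Hence, for some $\eta>0$,
\[
\max_l(z_l-z_0)'\gamma\ge2\eta\|\gamma\|_1\qquad\text{for all }\gamma .
\]
The sets $\{\|\Phi-z_l\|_\infty\le\eta\}$ have positive volume by continuity. They give (A) with $\Gamma=\R^q$ and $\chi(\gamma)=e^{\eta\|\gamma\|_1}$. Choose a cube $D\subset[0,1]^p$ on which $\|\Phi-z_0\|_\infty\le\eta/(2q)$.

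In case (ii), take $z_0=0$, $\eta=2q$ and $D=[0,1]^p$. Then (A) holds on any bounded $\Gamma$ with a constant $\chi$. In both cases it remains to find $m_n$, supported in $D$, with
\begin{equation}\label{goal}
\sup_{\gamma\in\R^q}e^{-\eta\|\gamma\|_1}\Big|\sum_i\zeta_i\tilde w_i(\gamma)\Big|=o_p(\sqrt n).
\end{equation}

\emph{Step 3: the alternative.} Let $r=\lceil\log_2n\rceil$. Divide $D$ into $J\ge2(r+1)^q$ equal cubes, with $J=O(r^q)$. Their side $b$ is of order $(\log n)^{-q/p}$. Let $\psi_1,\dots,\psi_J$ be translates of $\psi(\cdot/b)$ supported in these cubes, where $\psi\neq0$ is a fixed smooth function supported in the open unit cube. For a small constant $c$ and every $\beta\in[-1,1]^J$, the function $cb^s\sum_l\beta_l\psi_l$ lies in $\Sigma_p(s,L)$ and is bounded by one.

Require this function to be orthogonal to all polynomials in $\Phi$ of degree at most $r$. This places at most $J/2$ homogeneous linear restrictions on $\beta$. A vertex of the resulting polytope has at least $J/2$ coordinates equal to $\pm1$. Let $m_n$ correspond to such a vertex. Then $\|m_n\|_2\ge cb^s$ and $\|m_n\|_\infty\to0$.

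On $D$, the exponent $(\Phi-z_0)'\gamma$ is at most $x/2$ in absolute value, where $x=\eta\|\gamma\|_1$. Orthogonality gives
\[
n\big|\E[\zeta_i\tilde w_i(\gamma)]\big|\le n\sum_{l>r}\frac{(x/2)^l}{l!}\le n2^{-r}e^x\le e^{\eta\|\gamma\|_1}.
\]
For the centered part, put $\tilde Z_i=(2q/\eta)(Z_i-z_0)$, which lies in $[-1,1]^q$ whenever $\zeta_i\ne0$. Define
\[
\Delta=\sum_\omega(2q)^{-|\omega|}\Big|\sum_i\big(\zeta_i\tilde Z_i^\omega-\E[\zeta_i\tilde Z_i^\omega]\big)\Big| .
\]
Then $\E\Delta\le2(2n\|m_n\|_\infty)^{1/2}=o(\sqrt n)$. By \eqref{series} with $u=\eta\gamma/(2q)$, the centered sum is at most $\Delta e^{\eta\|\gamma\|_1}$ in absolute value. This proves \eqref{goal}, and with it parts (i) and (ii).

\emph{Step 4: part (iii).} By Jackson's theorem on $[1,e]^p$, there is a polynomial $P$ in $e^{w_1},\dots,e^{w_p}$, of degree at most $N$ in each variable, with $\|m-P\|_\infty\le C_1N^{-s}$. As this polynomial is bounded on $[1,e]^p$, its Chebyshev expansion shows that its absolute coefficients sum to at most $C_2^N$. If $\|m\|_2\ge2C_1N^{-s}$, then $\int mP\ge2C_1^2N^{-2s}$. Hence $|\E[m(W_i)w_i(\gamma)]|\ge C_3^{-N}$ for some $\gamma\in\{0,\dots,N\}^p$.

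Take $N=\lfloor c\log n\rfloor$ with $c$ so small that $C_3^N$ and $e^{pN}$ are at most $n^{1/10}$. The weights lie in $[1,n^{1/10}]$, so $\gamma\in\Gamma_n$ for large $n$. Chebyshev's inequality gives $Q_n(\bar\theta,\gamma)\ge n^{3/10}-O_p(1)$, uniformly in $m$. Since $\pen(\gamma)=O(\log n)$, the claim follows from \eqref{cbar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $b=b_n$ and $N=nb^k$, so that $b^s/\rho_n\to1$ and $\rho_n^2N/\log n\to1$. For the center $v_*$ of a cell, put $\phi_i=\exp(-|V_i-v_*|^2/b^2)$. By Assumption~\ref{a2}(i), $\phi_i$ is proportional to $w_i(\gamma)$ for a nonrandom $\gamma$ with $\|\gamma\|_1\le Cb^{-2}$. Hence $\ell(\gamma)\le2\log n$ and $\pen(\gamma)\le(\lambda_++1)\sqrt{2\log n}$ for large $n$.

Let $c_1=f_0e^{-k/4}$. On the event in Assumption~\ref{a2}(ii), summing over cells gives constants $A$ and $C_1$ such that, for all centers,
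\begin{equation}\label{kernel}
\sum_i\phi_i\le C_1N,\qquad \sum_{|V_i-v_*|\le Ab}\phi_i\ge c_1N,\qquad \sum_{|V_i-v_*|>Ab}\phi_i\le c_1N/4 .
\end{equation}
Also $\sum_i\phi_i^2\ge cN$ and $\phi_i\le1$. As $N$ exceeds a positive power of $n$, we have $\gamma\in\Gamma_n$ for large $n$. In moment calculations we replace $\phi_i$ by $\phi_i1\{\sum_{l\le i}\phi_l\le C_1N\}$. These weights are predictable, always sum to at most $C_1N$, and agree with $\phi_i$ on the event.

Let $m\in\Sigma_k(s,L)$ and $\rho=\|m\|_\infty=|m(v_0)|$. Then $|m(v)-m(v_0)|\le\rho/2$ whenever $|v-v_0|\le c\rho^{1/s}$. This is immediate for $s\le1$. For $s>1$ it follows from the Landau--Kolmogorov interpolation inequality $\|\nabla m\|_\infty\le C\rho^{1-1/s}$. Choose the cell containing $v_0$. If $\rho\ge C_0\rho_n$ with $C_0$ large, the ball of radius $Ab$ around $v_*$ lies within $c\rho^{1/s}$ of $v_0$. Then \eqref{kernel} yields
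\begin{equation}\label{signal}
\Big|\sum_im(V_i)\phi_i\Big|\ge c_1\rho N/4 .
\end{equation}

Apply this to $m=m_n$ and write $g_i=g(X_i,\bar\theta)$. Orthogonality gives $\sum_i\{g_i-m_n(V_i)\}\phi_i=O_p(\sqrt N)$. Martingale differences $x_i$ satisfy $\E|\sum_ix_i|^r\le2\sum_i\E|x_i|^r$ for $1\le r\le2$ (von Bahr and Esseen, 1965). With $r=1+\delta/2$, this gives
\[
\sum_i\big(g_i^2-\E[g_i^2\mid\F_{i-1}]\big)\phi_i^2=o_p(N).
\]
So $\sum_ig_i^2\phi_i^2\le CN$ with probability tending to one. Therefore $Q_n(\bar\theta,\gamma)\ge cC_0\sqrt{\log n}$ with probability tending to one, where $c$ does not depend on $C_0$. For large $C_0$ this exceeds $\pen(\gamma)+\bar c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=a\rho_n^{1/s}$ for a constant $a>0$. Take $M=\lfloor1/b\rfloor^k$ translates $m_1,\dots,m_M\in\Sigma_k(s,L)$ of $cb^s\psi(\cdot/b)$ with disjoint supports, where $\psi$ is now a smooth bump on $\R^k$. Their sup norm is a fixed multiple of $a^s\rho_n$.

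(i) The average of the likelihood ratios $\prod_i\{1+m_l(W_i)Y_i\}$ has null variance
\[
M^{-1}\{(1+\|m_1\|_2^2)^n-1\}\le Cb^k\exp(Ca^{2s+k}\log n).
\]
This tends to zero for small $a$. The average power of any test over $m_1,\dots,m_M$ is then at most its size plus $o(1)$.

(ii) Let $m_n$ be the first bump, with $a$ so large that $\|m_n\|_\infty\ge C_0\rho_n$. Partition $[0,1]^p$ into equal cubes with side of order $b^{1/(2p)}$. With probability tending to one, each contains at least $cnb^{1/2}$ observations, and at most $2nb^k$ observations have $m_n(W_i)\ne0$. Let $\bar w_i(\gamma)$ be the weights scaled to have unit sum of squares.

If $\|\gamma\|_1\le b^{-1/(2p)}$, the Lipschitz property makes the weights within a cube comparable. So $\bar w_i(\gamma)\le C(nb^{1/2})^{-1/2}$, and
\[
\sum_i\bar w_i(\gamma)|m_n(W_i)|\le C\sqrt n\,b^{s+k-1/4}\le C\sqrt{\log n}\;b^{k/2-1/4}\to0 .
\]
If $\|\gamma\|_1>b^{-1/(2p)}$, the Cauchy--Schwarz inequality bounds the same sum by $C\sqrt{\log n}\le C\sqrt{\ell(\gamma)}$.

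Given the instruments, the variables $Y_i-m_n(W_i)$ are independent and sub-Gaussian with factor one. Lemma~\ref{lem:gauss} and the two bounds give, under $\Pr_{m_n}$ and for some constant $C$,
\[
\sup_{\gamma\in\R^q}\big[Q_n(\bar\theta,\gamma)-C\sqrt{\ell(\gamma)}\big]=O_p(1).
\]
Since $\lambda_-=\infty$ and $c_\alpha^*(\bar\theta)\ge0$, the limiting upper probability that some $\gamma$ with $\|\gamma\|_1>R$ causes rejection tends to zero as $R\to\infty$.

On the ball $\|\gamma\|_1\le R$, apply Step~1 of the proof of Theorem~\ref{thm:flat} with $z_0=0$ and $\chi=e^{-R}$. Condition (B) holds because $\E\sum_i|\zeta_i|\le Cnb^{s+k}=o(\sqrt n)$. The probability of a rejection caused by a point of the ball is thus at most $\Pr_0\{\text{reject}\}+o(1)$. Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Use the weights $\phi_i$ from the proof of Theorem~\ref{thm:rate}, now for all $b^{-k}$ cells. Write $g(X_i,\theta)=U_i+\Delta_i(\theta)$, where $\Delta_i(\theta)$ is uniformly bounded and has conditional mean $m_\theta(V_i)$. Each of the three bounds below holds with probability tending to one, simultaneously over cells and over $\Theta$.

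First, $\sum_iU_i^2\phi_i^2\le CN$, and hence $\sum_ig(X_i,\theta)^2\phi_i^2\le CN$. Indeed, Chebyshev's inequality and the fourth moment bound give a failure probability of $O(1/N)$ for each cell, and $b^{-k}/N\to0$ because $s>k/2$.

Second, $|\sum_iU_i\phi_i|\le C\sqrt{N\log n}$. On the design event, $\log\phi_i$ varies by at least $cb^{-2}$ over the sample, so the corresponding $\gamma$ has $\|\gamma\|_1\ge cb^{-2}\to\infty$. The bound follows from Lemma~\ref{lem:mart} and the first bound.

Third, $|\sum_i\{\Delta_i(\theta)-m_\theta(V_i)\}\phi_i|\le C\sqrt{N\log n}$. By the conditional form of Hoeffding's lemma, this process in $\theta$ has sub-Gaussian increments with factor $CNd(\theta_1,\theta_2)^2$, and it vanishes at $\theta_0$. Dudley's tail bound (Vershynin, 2018, Theorem~8.1.6) and the entropy condition show that its supremum exceeds $C\sqrt N(1+t)$ with probability at most $2e^{-t^2}$. Take $t^2=\log n$ and sum over cells.

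By \eqref{signal}, every $\theta$ with $\|m_\theta\|_\infty\ge C_0\rho_n$ now satisfies $Q_n(\theta,\gamma)\ge(cC_0-C)\sqrt{\log n}$ for one of the cells. For large $C_0$ this exceeds $\pen(\gamma)+\bar c$, and \eqref{cbar} gives $\theta\notin\mathcal C_n$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, C., X. Chen and Z. Wu (2026). Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors. arXiv:2612.48573.

Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Annals of Mathematical Statistics} 35.

Bierens, H. J. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58.

Breunig, C. and X. Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. \emph{Econometrica} 92.

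Chen, F., J. Qian, A. Rakhlin and N. Zhivotovskiy (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

Chen, X. and T. M. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quantitative Economics} 9.

Chen, X., S. Lee, M. H. Seo and M. Song (2025). Inference for parameters identified by conditional moment restrictions using a generalized Bierens maximum statistic. arXiv:2008.11140, first version 2020.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34.

de la Pe\~na, V. H., M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability} 32.

Delattre, S. and S. Ga\"iffas (2011). Nonparametric regression with martingale increment errors. \emph{Stochastic Processes and their Applications} 121.

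Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory} 10.

D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29.

Guerre, E. and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18.

Horowitz, J. L. and V. G. Spokoiny (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. \emph{Econometrica} 69.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Mathematical Methods of Statistics} 2.

Khismatullina, M. and M. Vogt (2020). Multiscale inference and long-run variance estimation in non-parametric regression with time series errors. \emph{Journal of the Royal Statistical Society B} 82.

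Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10.

Lepski, O. V. and A. B. Tsybakov (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probability Theory and Related Fields} 117.

Lin, X. and X. Song (2026). Uniform inference for parameters identified by conditional quantile restrictions. arXiv:2609.23303.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29.

Robbins, H. (1952). Some aspects of the sequential design of experiments. \emph{Bulletin of the American Mathematical Society} 58.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36.

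\endgroup
\end{document}
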